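# Covering Optimal Transport: Where Entropic Dual Regularization Creates Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask where the entropic version of Dual Regularized Optimal Transport (DROT) puts the mass that it creates. As the regularization vanishes, this version approaches a covering problem, in which mass may be created but not destroyed. The covering problem generally differs from optimal transport. We determine its solution for the squared Euclidean cost between densities on convex bodies. Outside their overlap, all created mass lies on their boundaries, and a free boundary separates optimally transported mass from mass sent to its nearest neighbor. Our main theorem is that this free boundary has no interior singular points, in any dimension, whether or not the bodies overlap. For smooth data it is smooth, and the transport maps are locally Lipschitz, which is optimal.

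## 1 Introduction

Many applications of optimal transport allow a plan to miss its prescribed marginals. One then wants to know which mass is added or removed, and what this does to the transport map. For the removal of mass there is a detailed answer, given by the theory of partial transport and its free boundaries. This paper gives an answer for the creation of mass, starting from a regularizer proposed for domain transfer.

### 1.1 Background

Sonthalia and Gilbert [1] regularize the dual potentials of optimal transport. Of their three regularizers, the entropy gave the cleanest color transfers. We state that version so that it includes both finite sets and Euclidean domains.

**Problem 1.** Let $X,Y$ be compact metric spaces with finite reference measures $dx,dy$. Let $\mu,\nu$ be finite measures on them, let $c\ge0$ be continuous, and let $\theta(t)=t\log t-t$. For $\gamma>0$ and $\eta\ge0$, find
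$$\mathrm{DROT}_{\gamma,\eta}=\sup\ \int f\,d\mu+\int g\,d\nu-\frac1\gamma\Big(\int\theta(f)\,dx+\int\theta(g)\,dy\Big)$$
over continuous $f,g\ge0$ with $f(x)+g(y)\le c(x,y)+\eta$.

Counting measures give the problem of [1], and $\eta$ is the small constant added there to make the costs positive. Those authors observe that this regularizer creates mass. They conjecture that, for convex costs, it does so by shifting the distribution upward. They also state that the created mass is $O(\gamma^{-1})$ [1, Corollary 1]. For the entropy, that argument requires nonnegative Kantorovich potentials, which need not exist. The constraint $f,g\ge0$ survives in the limit and leads to a different transport problem.

The closest theory is that of partial transport, where mass is only destroyed. Caffarelli and McCann [2] proved that its free boundary is $C^{1,\alpha}$ for separated strictly convex domains. Figalli [3] and Indrei [4] treated overlapping domains. Chen, Liu and Wang [5] obtained higher regularity for disjoint uniformly convex domains. These works use an interior ball condition that the free boundary satisfies automatically. In our problem the potential leaves its obstacle tangentially, and that argument is unavailable.

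Tangential obstacle problems for the Monge–Ampère equation appear in [6, 7, 8], with a constant obstacle in the last two. Our obstacle has a Hessian of rank $d-1$. For unbalanced transport with a smooth divergence penalty, regularity reduces to the balanced case [9], but our limiting marginals are singular. Figalli and Gigli [10] impose a reservoir of mass on the boundary as part of their model. Here mass may be created anywhere, and the optimizer selects the boundary. We know of no earlier regularity theory for this problem.

**Our Contribution.** We show that

1. entropic DROT converges to a covering problem, which on convex bodies with overlapping interiors agrees with optimal transport only when $\mu=\nu$;
2. outside the overlap, the limit creates mass only on the boundaries, and for disjoint bodies this concentration already occurs at large finite $\gamma$; and
3. the free boundary has no interior singular points and is smooth for smooth data, with no separation or uniform convexity assumption.

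The third item is the main result.

## 2 Preliminaries

### 2.1 Definitions

We write $\pi_1,\pi_2$ for the marginals of a measure $\pi$ and $|\pi|$ for its mass. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. For a convex body $X$, let $X^\circ$ be its interior, $p_X$ the nearest point projection onto it, and $n(x)$ the outer unit normal where this is unique. Put $q(x)=|x|^2/2$ and
$$h_X(y)=\max_{x\in X}\,(x\cdot y-q(x))=q(y)-\tfrac12\operatorname{dist}(y,X)^2 .$$
The function $h_X$ is convex, its gradient $p_X$ is 1-Lipschitz, and it is affine along outer normal rays of $X$. The Monge–Ampère measure of a convex function $v$ is $Mv(E)=|\partial v(E)|$.

### 2.2 Background Problem Formulations

When $|\mu|=|\nu|$, the value $\mathrm{OT}$ is the minimum of $\int c\,d\pi$ over $\pi\ge0$ with $\pi_1=\mu$ and $\pi_2=\nu$.

When $c+\eta>0$, the pair $f=g=0$ satisfies the constraint $f+g\le c+\eta$ strictly. The Fenchel–Rockafellar theorem then gives
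$$\mathrm{DROT}_{\gamma,\eta}=\min_{\pi\ge0}\ \int(c+\eta)\,d\pi+R^X_\gamma(\pi_1)+R^Y_\gamma(\pi_2),\tag{1}$$
where
$$R^X_\gamma(m)=\sup_{f\ge0}\ \int f\,d(\mu-m)-\frac1\gamma\int\theta(f)\,dx$$
and $R_\gamma^Y$ is analogous. We call a minimizer $\pi_\gamma$ a *DROT plan*.

### 2.3 Covering optimal transport (COT)

**Problem 2.** Call a measure $\pi\ge0$ on $X\times Y$ a *cover* if $\pi_1\ge\mu$ and $\pi_2\ge\nu$. Find
$$\mathrm{COT}=\min\Big\{\int c\,d\pi:\ \pi\text{ is a cover}\Big\}.$$

In shipping terms, every warehouse must be emptied and every order filled, but extra goods may be produced and delivered. On finite sets this is a fractional edge cover problem, related to the link distance of [11]. That shipping more can cost less is the classical transportation paradox [12].

## 3 Theoretical analysis

We first identify the limit and describe its solution, and then turn to regularity. The proofs are in the Appendix.

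### 3.1 Solution properties

**Theorem 1.** *In the setting of Problem 1, the following hold.*

1. *There is an optimal cover of least mass. The value $\mathrm{COT}$ is the maximum of $\int f\,d\mu+\int g\,d\nu$ over continuous $f,g\ge0$ with $f+g\le c$. Some maximizer satisfies $f=\min_y(c-g)$ and $g=\min_x(c-f)$.*
2. *$\mathrm{DROT}_{\gamma,\eta}=\mathrm{COT}+O(\eta+\gamma^{-1})$.*
3. *If $\eta\to0$ and $\gamma\eta\to\infty$, the DROT plans have bounded mass, and every weak limit point is an optimal cover of least mass.*

From now on, $X$ and $Y$ are convex bodies with Lebesgue reference measure, and $c=|x-y|^2/2$. The measures $\mu=a\,dx$ and $\nu=b\,dy$ have densities bounded above and below by positive constants. Their masses may differ.

Fix a maximizer as in Theorem 1(1), and define convex functions on all of $\mathbb R^d$ by
$$u(x)=\max_{y\in Y}\,(x\cdot y-q(y)+g(y)),\qquad v(y)=\max_{x\in X}\,(x\cdot y-q(x)+f(x)).$$
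Then $u=q-f\le q$ on $X$ and $v=q-g\le q$ on $Y$. Also $u\ge h_Y$ and $v\ge h_X$ everywhere. The *transport maps* are $T=\nabla u$ and $S=\nabla v$, and the *active regions* are
$$U=\{x\in X:u>h_Y\},\qquad V=\{y\in Y:v>h_X\}.$$

**Theorem 2.** *The map $T$ pushes $\mu|_U$ to $\nu|_V$. Almost everywhere, $T=p_Y$ on $X\setminus U$ and $S=p_X$ on $Y\setminus V$. The optimal cover of least mass is unique and equals*
$$\pi^0=(\mathrm{id},T)_\#\mu|_U+(\mathrm{id},p_Y)_\#\mu|_{X\setminus(U\cup Y)}+(p_X,\mathrm{id})_\#\nu|_{Y\setminus(V\cup X)}+(\mathrm{id},\mathrm{id})_\#\big(\max(a,b)\,dx|_{X\cap Y}\big).$$
*Every optimal cover is $\pi^0$ plus a measure on the diagonal.*

This decomposition is a continuous form of the reduction from edge covers to matchings [13]. It shows that the limiting marginals are not upward shifts of the data. On the overlap, the smaller density is raised to the larger. All other created mass lies on $\partial X$ and $\partial Y$.

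**Corollary 1.** *If $X^\circ\cap Y^\circ\ne\emptyset$, $|\mu|=|\nu|$ and $\mu\ne\nu$, then $\mathrm{COT}<\mathrm{OT}$.*

**Corollary 2.** *Suppose $X\cap Y=\emptyset$ and $\eta=0$. On $X^\circ$, the first marginal of $\pi_\gamma$ has a density within $O(\gamma^{-1})$ of $a$ in $L^1$. Its mass on $\partial X$ tends to $\nu(Y\setminus V)$.*

Thus, whenever the limit creates mass on $\partial X$, this marginal already has a singular part for every sufficiently large $\gamma$.

### 3.2 Regularity

The *free boundary* in $Y$ is $\partial V\cap Y^\circ$. We describe it by its distance from $X$. For $x\in\partial X$, let
$$\rho(x)=\inf\{s\ge0:\ v=h_X\text{ at }x+s\,n(x)\},\qquad y(x)=x+\rho(x)n(x),$$
and let
$$\Gamma=\{x\in\partial X:\ 0<\rho(x)<\infty,\ y(x)\in Y^\circ\}.$$
The next two theorems also hold with the roles of $X$ and $Y$ exchanged.

**Theorem 3.** *Let $d\ge2$, and let $\partial X,\partial Y$ be $C^{1,1}$.*

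1. *The set $\Gamma$ is open in $\partial X$, and the entire free boundary is the graph $\{y(x):x\in\Gamma\}$. Moreover, $\rho\in C^\beta_{\rm loc}(\Gamma)$ for every $\beta<1$.*
2. *The maps $T$ and $S$ are continuous on $X^\circ$ and $Y^\circ$. They restrict to inverse homeomorphisms between $U\cap X^\circ$ and $V\cap Y^\circ$.*
3. *If both bodies are strictly convex, $T$ and $S$ extend continuously to $X$ and $Y$.*

**Theorem 4.** *Suppose also that $\partial X,\partial Y\in C^{2,\alpha}$, $a\in C^\alpha(X)$ and $b\in C^\alpha(Y)$, where $0<\alpha<1$.*

1. *The free boundary is a $C^{1,\alpha}$ hypersurface near each of its points. It is $C^\infty$ if the boundaries and densities are.*
2. *The map $S$ is locally Lipschitz on $Y^\circ$ and is $C^{1,\alpha}$ up to the free boundary from the active side. It is not $C^1$ near any free boundary point.*

The main step shows that no point of $\overline V\cap Y^\circ$ is the midpoint of a segment on which $v$ is affine. It follows that $u=q$ on an open piece of $\partial X$ below each free boundary point. The unknown free boundary of $v$ thereby becomes a fixed boundary with smooth Dirichlet data for $u$, as in the Legendre transform method of [14]. These data automatically have the quadratic separation required by Savin's boundary estimates [15].

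Continuity also controls the barycentric maps used for domain transfer in [1].

**Corollary 3.** *Under the hypotheses of Theorem 3, in the limit of Theorem 1(3), every compact $K\subset X^\circ$ satisfies*
$$\sup\{|y-T(x)|:(x,y)\in\operatorname{supp}\pi_\gamma,\ x\in K\}\to0 .$$

We do not determine the regularity of the free boundary where it meets $\partial Y$.

## 4 Examples

### 4.1 Verifying theoretical properties

**Two points.** Let $X=Y=\{0,1\}$, with masses $(2/3,1/3)$ and $(1/3,2/3)$ and cost $\eta+|x-y|^2/2$. Optimal transport costs $\eta+1/6$, while the diagonal cover costs $4\eta/3$. For $0<\eta<1/2$, entropic DROT therefore does not converge to OT. The convergence experiment in [1] is described with a constant cost, for which the two values agree.

**Two intervals.** Let $X=[-1,0]$ and $Y=[\delta,1+\delta]$, with $a=b=1$ and $0<\delta<1$. Take $f=-2\delta x$ on $[-\delta,0]$ and $g=2\delta(y-\delta)$ on $[\delta,2\delta]$. Elsewhere take $f=(\delta-x)^2/2$ and $g=y^2/2$.

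The functions $q-f$ and $q-g$ are conjugate, and they certify the map $T(x)=\max(\delta,x+2\delta)$. Each active region is exactly as wide as the gap, and atoms of mass $1-\delta$ are created at $0$ and $\delta$. The values are
$$\mathrm{COT}=\frac{(1+\delta)^3-2\delta^3}{3},\qquad \mathrm{OT}=\frac{(1+\delta)^2}{2}.$$

**Nearest neighbors.** Every feasible pair satisfies $f\le\operatorname{dist}(\cdot,Y)^2/2$ and $g\le\operatorname{dist}(\cdot,X)^2/2$. Hence both active regions are empty exactly when
$$\operatorname{dist}(x,Y)^2+\operatorname{dist}(y,X)^2\le|x-y|^2\quad\text{on }X\times Y.$$
This holds for nested bodies, where the maps are projections and ignore the densities. For disjoint bodies it fails at a closest pair. If also $|\nu|>|\mu|$, then $0<\nu(V)<|\nu|$, so the free boundary is nonempty. The Lipschitz conclusion of Theorem 4 therefore cannot be improved to $C^1$.

### 4.2 A singular local solution

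For $d\ge3$, Pogorelov's function $|y'|^{2-2/d}(1+y_d^2)$ is convex near the origin, with Monge–Ampère density between positive constants [16]. It lies above $|y'|^2/2$, which is the obstacle of a half-space up to an affine term. It touches this obstacle exactly along a segment, and on $\{y_d<0\}$ it is also nonincreasing in $y_d$. So the local obstacle problem does have singular free boundaries. Our proof excludes them using the global fact that such a segment must end.

## 5 Appendix

### 5.1 Cited results

Besides linear Schauder theory, we use four facts about convex functions $\varphi$.

**(A) Alexandrov's estimate and comparison** [16, Chapter 1]. If $\varphi$ is continuous on the closure of a bounded convex open set $Z$ and vanishes on $\partial Z$, then
$$|\varphi(z)|^d\le C_d\operatorname{diam}(Z)^{d-1}\operatorname{dist}(z,\partial Z)\,M\varphi(Z).$$
If $\varphi,\psi$ are convex on $\mathbb R^d$, and $\varphi\ge\psi$ on a bounded open set $G$ with equality on $\partial G$, then $M\varphi(G)\le M\psi(G)$.

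**(B) Centered sections** [17]. Suppose $\varphi$ is finite on $\mathbb R^d$ and its graph contains no line. For each $y$ and $t>0$, there is an affine $L$ with $L(y)=\varphi(y)+t$ such that $Z=\{\varphi<L\}$ is bounded with barycenter $y$. By John's lemma, $y+E\subset Z\subset y+C_dE$ for some open ellipsoid $E$ centered at $0$.

**(C) Caffarelli's interior estimates** (see [16]). Let $Z$ be convex with $B_r\subset Z\subset B_{1/r}$. Suppose $\varphi=0$ on $\partial Z$ and $M\varphi=F\,dz$, with $\kappa^{-1}\le F\le\kappa$. Then $\varphi\in C^{1,\beta}_{\rm loc}(Z)$ for some $\beta=\beta(d,\kappa)>0$. If $F\in C^\alpha$, then $\varphi\in C^{2,\alpha}_{\rm loc}(Z)$. The bounds depend only on these data and the distance to $\partial Z$. Taking small sections gives the same local regularity for strictly convex solutions.

**(D) Savin's boundary estimates** [15]. Let $\Omega$ be convex with $B_r(re_d)\subset\Omega\subset\{z_d>0\}\cap B_{1/r}$. Let $\varphi\in C(\overline\Omega)$ satisfy $M\varphi=F\,dz$ in $\Omega$, with $\kappa^{-1}\le F\le\kappa$. Suppose that

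- $\varphi\ge0=\varphi(0)$, and the inequality $\varphi\ge\varepsilon z_d$ fails somewhere for each $\varepsilon>0$;
- $r|z|^2\le\varphi(z)\le|z|^2/r$ on $\partial\Omega$.

Then, for small $t$, the set $\{\varphi<t\}$ contains $\Omega\cap B_{\sqrt t/(C|\log t|)}$. In particular, $\varphi\le C_\beta|z|^{1+\beta}$ for every $\beta<1$.

Suppose further that $|F(z)-F_0|\le M_0|z|^\alpha$, and that $\partial\Omega$ and $\varphi|_{\partial\Omega}$ have $C^{2,\alpha}$ norms at most $M_0$ in $B_r$. Then some quadratic polynomial $H$ satisfies
$$|\varphi-H|\le C|z|^{2+\alpha},\qquad\|D^2H\|\le C,\qquad\det D^2H=F_0 .$$
All constants depend only on the listed parameters.

### 5.2 Proofs of the solution properties

**Proof of Theorem 1.** For a cover $\pi$ and a pair $f,g\ge0$ with $f+g\le c$,
$$\int c\,d\pi-\int f\,d\mu-\int g\,d\nu=\int(c-f-g)\,d\pi+\int f\,d(\pi_1-\mu)+\int g\,d(\pi_2-\nu)\ge0.\tag{2}$$

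Formula (1) also holds with $\gamma=\infty$, where the penalties vanish on covers and are infinite otherwise. If $(f,g)$ is feasible for $c+\eta$, then $((f-\eta)_+,(g-\eta)_+)$ is feasible for $c$. Thus, for $\eta>0$,
$$\mathrm{DROT}_{\infty,0}\le\mathrm{COT}\le\mathrm{DROT}_{\infty,\eta}\le\mathrm{DROT}_{\infty,0}+\eta(|\mu|+|\nu|).\tag{3}$$
Letting $\eta\to0$ proves duality.

Replacing $f$ by $\min_y(c-g)$, and then $g$ by $\min_x(c-f)$, can only increase them. The resulting pairs are mutually conjugate, equicontinuous, and take values in $[0,\max c]$. Arzelà–Ascoli gives the required maximizer.

Multiplying a cover by $\max\big(\frac{d\mu}{d\pi_1}(x),\frac{d\nu}{d\pi_2}(y)\big)\le1$ gives a cover of mass at most $|\mu|+|\nu|$. Weak compactness now gives an optimal cover $\pi^0$ of least mass. This proves part 1.

For part 2, the upper bound follows from (3) and $\theta\ge-1$. The lower bound follows by inserting the maximizer into Problem 1.

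For part 3, compare $\pi_\gamma$ with $\pi^0$ in (1), and bound the penalties of $\pi_\gamma$ from below using the maximizer. This gives
$$\mathrm{COT}+\eta|\pi_\gamma|-C/\gamma\le\mathrm{DROT}_{\gamma,\eta}\le\mathrm{COT}+\eta|\pi^0|+C/\gamma .$$
Hence $\limsup|\pi_\gamma|\le|\pi^0|$. Let $\pi$ be a weak limit point. All three terms in (1) are nonnegative, so $\int c\,d\pi\le\mathrm{COT}$, and $\int\varphi\,d(\mu-\pi_1)\le\mathrm{COT}$ for every continuous $\varphi\ge0$. Scaling $\varphi$ gives $\pi_1\ge\mu$. Similarly $\pi_2\ge\nu$. ∎

In the Euclidean setting, $u$ is the Legendre transform of $v|_Y$, and $v$ is that of $u|_X$. For $x\in X$, it follows that
$$\partial u(x)=\{y\in Y:u(x)+v(y)=x\cdot y\},$$
and symmetrically for $\partial v(y)$ when $y\in Y$. We use each lemma below together with its symmetric version.

**Lemma 1.**

1. *If $x\in X$, $y\in\mathbb R^d$, $u(x)=q(x)$ and $u(x)+v(y)=x\cdot y$, then $x=p_X(y)$ and $v(y)=h_X(y)$.*
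2. *If $v(y)=h_X(y)$, then $x=p_X(y)$ satisfies $u(x)=q(x)$ and $x\in\partial v(y)$.*
3. *The function $v-h_X$ is nonincreasing along outer normal rays of $X$. It vanishes at every $y$ with $p_X(y)\in Y$.*

*Proof.* In part 1, $v(y)=x\cdot y-q(x)\le h_X(y)\le v(y)$, and the maximizer defining $h_X(y)$ is unique. In part 2, equality holds throughout
$$v(y)\ge x\cdot y-u(x)\ge x\cdot y-q(x)=h_X(y).$$

For part 3, let $\zeta$ be an outer normal at $x$. Along $x+s\zeta$, the slope of $h_X$ is $x\cdot\zeta$. The slope of $v$ is at most $\max_{x'\in X}x'\cdot\zeta=x\cdot\zeta$. Finally, $q=h_X\le v\le q$ on $X\cap Y$, so $v-h_X$ vanishes there and on every normal ray starting there. ∎

**Proof of Theorem 2.** Let $A=\{x\in X:u=q\}$ and $B=\{y\in Y:v=q\}$. Both contain $X\cap Y$. If $x\in A\cap X^\circ$ and $y\in\partial u(x)$, Lemma 1 gives $p_X(y)=x$, so $x=y\in Y$. Hence $A\setminus Y\subset\partial X$, and likewise $B\setminus X\subset\partial Y$.

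Let $\pi$ be an optimal cover. By (2), it is concentrated on $\{u(x)+v(y)=x\cdot y\}$, with $\pi_1=\mu$ off $A$ and $\pi_2=\nu$ off $B$. Convex functions are differentiable almost everywhere, so
$$\pi|_{\{x\notin A\}}=(\mathrm{id},T)_\#\mu|_{X\setminus Y},\qquad\pi|_{\{y\notin B\}}=(S,\mathrm{id})_\#\nu|_{Y\setminus X}.$$
At a differentiability point $x\in X$, Lemma 1 shows that $T(x)\in B$ exactly when $x\notin U$, and then $T(x)=p_Y(x)$. The analogous statement holds for $S$. Therefore
$$\pi|_{\{x\notin A,\ y\notin B\}}=(\mathrm{id},T)_\#\mu|_U=(S,\mathrm{id})_\#\nu|_V .\tag{4}$$
The parts where exactly one of $x\in A$ and $y\in B$ holds are the second and third terms of $\pi^0$.

On the remaining part, $c=f+g=0$, so $x=y$. Within $X\cap Y$, the marginals of the first three terms charge only $\partial X\cup\partial Y$. The diagonal part must therefore dominate $\max(a,b)\,dx$ on $X\cap Y$, and this amount suffices for a cover. ∎

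**Proof of Corollary 1.** If $X=Y$, then $\mathrm{COT}=0<\mathrm{OT}$. Otherwise we may assume $Y\not\subset X$, so $Y^\circ$ contains a point of $\partial X$. By Lemma 1(3), a neighborhood of this point misses $V$. Hence $\nu(Y\setminus(V\cup X))>0$, and the first marginal of every optimal cover charges $\partial X$. An OT plan is a cover without this property, so it is not an optimal cover. ∎

**Proof of Corollary 2.** Let $\delta=\operatorname{dist}(X,Y)>0$. Since $c\ge\delta^2/2$, the plans have bounded mass. The last step of the proof of Theorem 1 shows that their limit points are optimal covers. Theorem 2 then gives $\pi_\gamma\to\pi^0$.

For large $\gamma$, the function $t\mapsto a(x)t-\theta(t)/\gamma$ increases on $[0,\max c]$, as does its analogue for $b$. The earlier compactness argument gives a mutually conjugate maximizer $(f_\gamma,g_\gamma)$ of Problem 1.

Given $x\in X^\circ$, choose $y$ with $f_\gamma(x)+g_\gamma(y)=c(x,y)$. Move $x$ toward $y$ by $s=\min(\delta,\operatorname{dist}(x,\partial X))$, reaching $z\in X$. Then
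$$0\le f_\gamma(z)\le f_\gamma(x)-s|x-y|+s^2/2\le f_\gamma(x)-s\delta/2 .$$
Thus $f_\gamma>0$ on $X^\circ$, and $\log f_\gamma$ is bounded in $L^1(X)$ uniformly in $\gamma$.

Equality in (1) forces $f_\gamma$ to attain the supremum defining the penalty of $\pi_\gamma$. Variations compactly supported in $X^\circ$ show that the first marginal there is $(a-\gamma^{-1}\log f_\gamma)\,dx$. Its remaining mass tends to $|\pi^0|-|\mu|=\nu(Y\setminus V)$. ∎

### 5.3 Proofs of the regularity results

Both boundaries are now $C^{1,1}$. Let $\kappa$ be an upper bound for all ratios $a(x)/b(y)$ and $b(y)/a(x)$.

**Lemma 2.** *On $V\cap Y^\circ$, the measure $Mv$ has density $b/(a\circ S)\in[\kappa^{-1},\kappa]$. For each $y^*\in Y^\circ$ there is a constant $C$ such that $Mv(Z)\le C|Z|$ for every convex open set $Z\subset\mathbb R^d$ containing $y^*$.*

*Proof.* All subgradients of $v$ lie in $X$. At a differentiability point $x\in X^\circ$ of $u$, we have $x\in\partial v(y)$ exactly when $y=T(x)$. Hence $Mv=T_\#(dx|_X)$, and (4) gives
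$$Mv=\frac{b}{a\circ S}\,dy|_V+(p_Y)_\#(dx|_{X\setminus U}).$$
The second term is carried by $\partial Y\cup(X\cap Y)$, which proves the first claim.

The normal of $\partial Y$ is Lipschitz and $X$ is bounded. The area formula in normal coordinates therefore gives
$$Mv\le C\big(dy+\mathcal H^{d-1}|_{\partial Y}\big).$$
The cone with vertex $y^*$ over $Z\cap\partial Y$ lies in $Z$. Its volume is at least $d^{-1}\operatorname{dist}(y^*,\partial Y)\,\mathcal H^{d-1}(Z\cap\partial Y)$, which proves the second claim. ∎

The next lemma is the main step. Its first half adapts Caffarelli's localization argument [18], with Lemma 2 absorbing the singular part of $Mv$. Its second half adapts the usual nondegeneracy barrier for obstacle problems to long, thin sections.

**Lemma 3.** *If $y^*\in Y^\circ$ is the midpoint of a nontrivial segment on which $v$ is affine, then $y^*\notin\overline V$.*

*Proof.* Suppose $y^*\in\overline V$. Choose a ball $B_r(y^*)\subset Y^\circ$ and an affine function $\ell$ supporting $v$ at $y^*$, as follows.

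- If $y^*\in V$, take $B_r(y^*)\subset V$ and any such $\ell$.
- If $y^*\notin V$, put $x^*=p_X(y^*)$ and $\ell(z)=x^*\cdot z-q(x^*)$. By Lemma 1(3), a neighborhood of $X\cap Y^\circ$ misses $V$, so $y^*\notin X$. Take $3r<\operatorname{dist}(y^*,X)$.

In both cases $v=\ell$ on the segment. Constants below do not depend on $t$ or $\varepsilon$.

*Step 1: centered sections.* The graph of $v$ contains no line, because its subgradients fill $X^\circ$. Apply (B) at $y^*$ with height $t$, obtaining $L$, $Z$ and $E=\{Q<1\}$, where $Q$ is a positive definite quadratic form.

The affine function $L-\ell$ is positive on $y^*+E$ and equals $t$ at $y^*$. It therefore differs from $t$ by at most $t$ on that ellipsoid. With $N=1+C_d$, we get
$$0\le v-\ell\le Nt\quad\text{on }Z.\tag{5}$$

The convex symmetric set $\{\zeta:(v-\ell)(y^*\pm\zeta)\le1\}$ contains no line, so it is bounded. It contains $E$ for small $t$. Fix $\sigma\in(0,1/2)$ such that $y^*+2\sigma E\subset B_r(y^*)$ for all small $t$.

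*Step 2: the sections have large volume.* The line through the segment meets $\{v=\ell\}$ in a closed interval with one or two finite endpoints, neither equal to $y^*$. At one of these endpoints, call it $e$, we have $(L-\ell)(e)\ge t$. With two endpoints, this holds because $L-\ell$ is affine. With one, its failure would put the unbounded end of the interval inside $Z$. Thus $e\in Z$ and $(v-L)(e)\le-t$.

Fix $\varepsilon>0$. The function $v-\ell$ is positive at $e+\varepsilon(e-y^*)$, for each of the at most two choices of $e$. By (5), this point lies outside $Z$ for small $t$.

Map $y^*+E$ affinely onto the unit ball. The image of $Z$ has diameter at most $2C_d$, and the image of $e$ is within $C_d\varepsilon$ of its boundary. The Monge–Ampère measure is multiplied by $|E|/|B_1|$. Now (A) and Lemma 2 give
$$t^d\le C\varepsilon|E|\,Mv(Z)\le C\varepsilon|E|^2 .$$
Since $\varepsilon$ is arbitrary,
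$$t^d/|E|^2\to0\quad\text{as }t\to0.\tag{6}$$

*Step 3: a barrier.* For each small $t$, we find a point $y\in y^*+\sigma E$, an affine function $\ell'$, and a constant $K$ independent of $t$, with the following properties. For
$$\psi(z)=\ell'(z)+KtQ(z-y),\qquad D=y+\sigma E,$$
we have
$$\psi(y)<v(y),\qquad\psi\ge v\text{ on }\partial D,\qquad\{z\in D:v(z)>\psi(z)\}\subset V.\tag{7}$$
By (5), the middle condition holds whenever $\ell'\ge\ell-t$ on $\overline D$ and $K\sigma^2\ge N+1$. If $y^*\in V$, we can therefore take $y=y^*$ and $\ell'=\ell-t$.

Suppose $y^*\notin V$. For $y\in B_r(y^*)$, let $\Pi_y$ be the orthogonal projection onto $(y-p_X(y))^\perp$. The body $X$ contains a ball $B_\varrho(o)$ tangent to $\partial X$ at $x^*$. Comparing $h_X$ with the corresponding function for this ball gives, for $z\in B_r(y^*)$,
$$h_X(z)-\ell(z)\ge\varrho\big(|z-o|-n(x^*)\cdot(z-o)\big)\ge C^{-1}|\Pi_{y^*}(z-y^*)|^2 .$$
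Apply this on $y^*+\sigma E$, using $h_X\le v$ and (5). By homogeneity,
$$|\Pi_{y^*}\zeta|^2\le C_1tQ(\zeta)\quad\text{for all }\zeta .$$

Keep $t$ fixed. Choose $y\in V\cap(y^*+\sigma E)$, and let $\ell'$ be the tangent plane of $h_X$ at $y$. Since $y^*\in\overline V$, we can take $y$ so close to $y^*$ that $\ell'\ge\ell-t$ on $\overline B_r(y^*)$ and $|\Pi_y\zeta|^2\le2C_1tQ(\zeta)$ for all $\zeta$.

The function $h_X$ agrees with $\ell'$ to first order along the whole normal ray through $y$. By the choice of $r$, the orthogonal projection of any $z\in D$ onto the line of that ray lies on the ray. Since $\nabla h_X$ is 1-Lipschitz,
$$h_X(z)\le\ell'(z)+\tfrac12|\Pi_y(z-y)|^2\le\ell'(z)+C_1tQ(z-y).$$
Take $K=\max(C_1,(N+1)/\sigma^2)$. Then $\psi\ge h_X$ on $D$ and $\psi(y)=h_X(y)<v(y)$, which proves (7).

*Step 4: comparison.* The set $G=\{z\in D:v>\psi\}$ is nonempty, open and contained in $V\cap Y^\circ$, and $v=\psi$ on $\partial G$. By Lemma 2 and (A),
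$$\kappa^{-1}|G|\le Mv(G)\le M\psi(G)=(2Kt)^d\frac{|B_1|^2}{|E|^2}\,|G| .$$
For small $t$, this contradicts (6). ∎

**Proof of Theorem 3.**

*Step 1: the free boundary is a continuous graph.* The map $(x,s)\mapsto x+sn(x)$ is a homeomorphism from $\partial X\times(0,\infty)$ onto $\mathbb R^d\setminus X$. By Lemma 1(3), $v>h_X$ at such a point exactly when $s<\rho(x)$. In particular, $\rho$ is lower semicontinuous.

On the half-line $s\ge\rho(x)$, the function $v=h_X$ is affine. Lemma 3 gives
$$x+sn(x)\in Y^\circ,\quad s>\rho(x)\quad\Longrightarrow\quad x+sn(x)\notin\overline V.\tag{8}$$
Free boundary points lie outside $X$, by Lemma 1(3). By (8), they are exactly the points $y(x)$ with $x\in\Gamma$. Taking $s$ slightly above $\rho(x)$ in (8) also shows that $\rho$ is upper semicontinuous at each $x\in\Gamma$. So $\rho$ is continuous at these points, and $\Gamma$ is open.

*Step 2: a Dirichlet problem for $u$.* Lemma 1(2) gives $u=q$ on $\Gamma$. Fix $x_0\in\Gamma$. Since $\rho(x_0)>0$, we have $x_0\notin Y$, and so $u(x_0)>h_Y(x_0)$. Choose $r$ such that
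$$X\cap\overline B_r(x_0)\subset U,\qquad\partial X\cap\overline B_r(x_0)\subset\Gamma .$$
By Lemma 2, $Mu$ has density $F=a/(b\circ T)\in[\kappa^{-1},\kappa]$ on $\Omega=X^\circ\cap B_r(x_0)$.

Let $x\in\partial X\cap\overline B_{r/2}(x_0)$. The function $\ell_x(z)=u(x)+y(x)\cdot(z-x)$ supports $u$. For $0<\varepsilon<\rho(x)$, the slope $y(x)-\varepsilon n(x)$ does not support $u|_{\overline\Omega}$ at $x$. If it did, it would support $u|_X$ by convexity, and Lemma 1(1) would contradict the definition of $\rho(x)$.

For $z\in\Gamma$,
$$u(z)-\ell_x(z)=\tfrac12|z-x|^2-\rho(x)\,n(x)\cdot(z-x).\tag{9}$$
Since $X$ is convex and $C^{1,1}$, this lies between $\frac12|z-x|^2$ and $C|z-x|^2$.

We also have $u>\ell_x$ on $X\setminus\{x\}$. Otherwise $u=\ell_x$ on a segment starting at $x$. By (9), the segment does not lie in $\partial X$, so its relative interior lies in $X^\circ$. Near $x$ it lies in $U$, contradicting Lemma 3 for $u$. In particular,
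$$\partial v(y(x))=\{x\}.\tag{10}$$

By compactness and continuity of $y(\cdot)$, the function $u-\ell_x$ has a positive lower bound on $X\cap\partial B_r(x_0)$, uniformly in $x$. So $u-\ell_x$ satisfies the first set of hypotheses of (D) at $x$, with uniform constants.

*Step 3: Hölder estimates.* For every $\beta<1$ and all $x\in\partial X$ near $x_0$, (D) gives
$$0\le u(z)-\ell_x(z)\le C|z-x|^{1+\beta}\quad\text{on }\overline\Omega .\tag{11}$$
For two such points $x,x'$, the domain $\Omega$ contains a ball whose radius and distance from both points are comparable to $|x-x'|$. Comparing $\ell_x$ and $\ell_{x'}$ on that ball gives
$$|y(x)-y(x')|\le C|x-x'|^\beta .\tag{12}$$
Since $\rho(x)=|y(x)-x|$, this completes part 1.

*Step 4: continuity of the maps.* On $V\cap Y^\circ$, Lemma 3 makes $v$ strictly convex, so it is $C^1$ by (C). On $Y^\circ\setminus\overline V$, it equals $h_X$. At free boundary points it is differentiable by (10). Being convex, $v$ is therefore $C^1$ on $Y^\circ$. The same holds for $u$ on $X^\circ$.

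Let $x\in U\cap X^\circ$ and $y=T(x)$. If $y\in\partial Y$, then $u$ is affine on the ray from $x$ in the direction of the outer normal of $Y$ at $y$. This contradicts Lemma 3. Thus $y\in Y^\circ$ and $S(y)=x$. If $y\notin V$, then $x=p_X(y)$, so $x=y\in X\cap Y$, contradicting $x\in U$. Together with the symmetric argument, this proves part 2.

*Step 5: continuity at the boundary.* Assume strict convexity, and let $x\in\partial X$. Every limit point of $T(x_k)$, with $x_k\in X^\circ$ tending to $x$, belongs to $\Sigma=\partial u(x)$. We need only treat the case where $\Sigma$ is not a singleton.

The relative interior of $\Sigma$ then lies in $Y^\circ$, and it misses $\overline V$ by Lemma 3. Each of its points $y$ satisfies $x=S(y)=p_X(y)$. Hence $u(x)=q(x)$, and $\Sigma$ is a segment of the normal ray at $x$. Let $y_0$ be its endpoint nearest $x$. By Lemma 1(3), $v=h_X$ near every later point of the ray, so $\Sigma\cap\overline V\subset\{y_0\}$.

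Along a subsequence with $x_k\in U$, we have $T(x_k)\in V$, so the limit is $y_0$. Along a subsequence with $x_k\notin U$, we get $h_Y(x)=u(x)=q(x)$, so $x\in Y$. Then $T(x_k)=p_Y(x_k)\to x$, and $x\in\Sigma$ forces $x=y_0$. The limit is thus unique, which proves part 3. ∎

**Proof of Theorem 4.** We keep the notation above and shrink the neighborhood of $x_0$ as needed.

*Step 1: expansion at the boundary.* Let $z\in\Omega$ be near $x_0$. Let $x'$ be its nearest point in $\partial X$, and put $\delta=|z-x'|$. Convexity and (11) on $B_\delta(z)$ give $|T(z)-y(x')|\le C\delta^\beta$. Together with (12), this yields
$$|T(z)-y(x)|\le C|z-x|^\beta\tag{13}$$
for all boundary points $x$ near $x_0$. Since $T$ is bounded, (13) extends to all $z\in\Omega$.

Set $F(x)=a(x)/b(y(x))$. Then $|F(z)-F(x)|\le C|z-x|^{\alpha\beta}$. The boundary values are those of $q$, so the second part of (D) applies with exponent $\alpha\beta$. It gives (11) with $\beta=1$, and hence (12) and (13) with $\beta=1$. A second application of (D) gives quadratic polynomials $H_x$ with
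$$|u(z)-H_x(z)|\le C|z-x|^{2+\alpha},\qquad C^{-1}I\le D^2H_x\le CI,\qquad\det D^2H_x=F(x).\tag{14}$$
Comparing two of them on a ball, as for (12), gives
$$\|D^2H_x-D^2H_{x'}\|\le C|x-x'|^\alpha .\tag{15}$$

*Step 2: estimates up to the boundary.* Given $z$ near $x_0$, let $x$ be its nearest boundary point and put $\delta=|z-x|$. On $B_1$, define
$$\tilde u(\xi)=\delta^{-2}(u-\ell_x)(z+\delta\xi),$$
and define $\tilde H$ from $H_x$ in the same way. Then $|\tilde u-\tilde H|\le C\delta^\alpha$, and
$$\det D^2\tilde u=\tilde F:=\frac{a(z+\delta\xi)}{b(y(x)+\delta\nabla\tilde u(\xi))}.$$

The polynomial $\tilde H$ is uniformly convex with bounded coefficients. For small $\delta$, the function $\tilde u$ therefore has nested sections in $B_1$ comparable to fixed balls about $0$. Apply (C) on these successively. It first bounds $\tilde u$ in $C^{1,\beta'}$ for some $\beta'>0$, so $\tilde F$ is bounded in $C^{\alpha\beta'}$. It then bounds $\tilde u$ in $C^{2,\alpha\beta'}$, so
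$$\|\tilde F-F(x)\|_{C^\alpha}\le C\delta^\alpha .$$
Finally it bounds $\tilde u$ in $C^{2,\alpha}$.

The difference $\tilde u-\tilde H$ solves a linear equation with right side $\tilde F-F(x)$. Its coefficient matrix,
$$\int_0^1\operatorname{cof}\big(sD^2\tilde u+(1-s)D^2\tilde H\big)\,ds,$$
is uniformly elliptic and bounded in $C^\alpha$. Schauder's estimate bounds $\tilde u-\tilde H$ by $C\delta^\alpha$ in $C^{2,\alpha}$ on a fixed ball $B_{r_0}$. Scaling back,
$$\|D^2u(z)-D^2H_x\|\le C\delta^\alpha,\qquad[D^2u]_{C^\alpha(B_{r_0\delta}(z))}\le C .$$

For two points whose separation is small compared with their distance to the boundary, use the second estimate. For other pairs, use the first with (15). This proves that $u|_X$ is $C^{2,\alpha}$ up to the boundary near $x_0$, with gradient $y(x)$ on $\Gamma$.

*Step 3: conclusion.* By (14), the Hessian of $u|_X$ at $x_0$ is positive definite. Hence $T$ extends from $\Omega$ to a $C^{1,\alpha}$ diffeomorphism near $x_0$. It carries $\Gamma$ onto the free boundary near $y(x_0)$, which is therefore a $C^{1,\alpha}$ hypersurface.

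For smooth data, the equation $\det D^2u=a/b(\nabla u)$ is now uniformly elliptic, with smooth Dirichlet data $q$ on $\Gamma$. The boundary Schauder bootstrap gives $u\in C^\infty$ up to $\Gamma$, which proves part 1.

Near $y(x_0)$, Theorem 3(2) shows that $S$ agrees on $V$ with the inverse of this diffeomorphism. Off $V$, it agrees with $p_X$. Both maps are Lipschitz and they agree on the free boundary, so $S$ is Lipschitz near $y(x_0)$. Inside $V\cap Y^\circ$, repeated use of (C) gives $v\in C^{2,\alpha}_{\rm loc}$, and on $Y^\circ\setminus\overline V$ we have $S=p_X$. So $S$ is locally Lipschitz throughout $Y^\circ$.

Finally, $\det DS\ge\kappa^{-1}$ on the active side of the free boundary, while $\det Dp_X=0$ on the other side. Thus $S$ is not $C^1$ across it. ∎

**Proof of Corollary 3.** By (1), $\pi_\gamma$ is optimal between its own marginals, so its support is monotone. Theorems 1 and 2 give $\pi_\gamma\to\pi^0$.

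Suppose support points $(x_\gamma,y_\gamma)$ converge along a subsequence to $(x,y)$, with $x\in X^\circ$. For every $z\in X^\circ$, the point $(z,T(z))$ lies in $\operatorname{supp}\pi^0$, so it is also a limit of support points. Hence
$$(y-T(z))\cdot(x-z)\ge0 .$$
Take $z=x+s\xi$ and let $s\downarrow0$. Since $T$ is continuous and $\xi$ is arbitrary, $y=T(x)$. Compactness of $K\times Y$ gives the claim. ∎
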